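# Ordinal transfer and a characterization of the Shapley-Shubik index on weighted majority games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the signs in Dubey's transfer property are enough to characterize the Shapley-Shubik index when the set of players may vary. *Ordinal transfer* requires that whether a player gains, loses, or is unaffected when some coalitions become winning depends only on those coalitions. On the class of all weighted majority games, proper or not and with any finite number of players, the Shapley-Shubik index is the only index satisfying efficiency, symmetry, the null player out property, and ordinal transfer. The same holds on the class of all simple games. The result extends to indices that depend on the quota and the weights, with symmetry required only for players of equal weight.

## 1 Introduction

When a parliament changes its voting rule, each party wants to know whether it will be stronger or weaker. Power indices answer this question, but different indices give different answers. Characterizations are meant to let us choose among them by their properties.

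The classical characterizations combine efficiency, symmetry, and the null player property with one further property. This is transfer for the Shapley-Shubik index (Dubey, 1975), and a form of mergeability for the Deegan-Packel and Public Good indices (Deegan and Packel, 1978; Holler and Packel, 1983). Armijos-Toro, Alonso-Meijide and Mosquera (2024) carried this scheme to two indices that depend on the weights: that of Colomer and Martínez (1995) and their own Holler-Colomer-Martínez index.

Their paper brings out two difficulties. The first is that the further property refers to the union of two games, and a union of weighted majority games need not be weighted. The second is that it is a numerical identity. As they note for mergeability, following Holler and Packel, such identities are hard to motivate. They also come close to stating the formula that the characterization should justify.

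We address both difficulties with a property that involves only weighted majority games and only comparisons. Suppose that the same coalitions are made winning in two parliaments. Ordinal transfer asks that each party gain in both, lose in both, or be unaffected in both. It says nothing about the amounts. We prove that this property, together with efficiency, symmetry, and the null player out property, singles out the Shapley-Shubik index (Theorem 5.1). Allowing the index to use the weights creates no new solutions (Theorem 6.1).

Transfer has been reformulated or weakened several times.

- Laruelle and Valenciano (2001) express it through the change in status of one coalition.
- Dubey, Einy and Haimanko (2005) state it as the equality of the changes in power caused by adding the same winning coalitions. Ordinal transfer is the sign version of their statement.
- Abe (2026) requires transfer only for games without veto players and adds self-duality.
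- Malawski (2002) replaces it with equal gains for the members of a newly winning coalition and equal losses for the other players.

All these properties equate differences of power. Einy and Haimanko (2011) replace efficiency with a qualitative condition but retain transfer, which Haimanko (2025) also retains. Young (1985) replaces additivity with an ordinal property, but his proof uses games that are not simple. We know of no earlier characterization that keeps only the signs in the transfer property. The cost is that we use the null player out property, which links different player sets. The null player property alone would not suffice.

The proof measures sets of swings by counting how many copies of a small unit they contain. This idea comes from qualitative probability and measurement theory (Savage, 1954; Krantz et al., 1971). The theorems of that literature do not apply directly. On a finite set, sign conditions of this kind need not give an additive representation (Kraft, Pratt and Seidenberg, 1959). Moreover, weighted games permit so few comparisons that even transitivity needs a proof.

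Section 2 fixes the notation, and Section 3 introduces ordinal transfer. Section 4 develops the measurement of swings, which leads to the characterization in Section 5. Section 6 treats indices that depend on the weights, and Section 7 concludes.

## 2 Preliminaries

Players belong to an infinite universe, and each game has finitely many of them. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The sizes of $N,S,T$ are $n,s,t$.

A *simple game* $(N,v)$ is given by its family $W(v)$ of *winning* coalitions, which is closed under supersets and contains $N$ but not $\emptyset$. It is a *weighted majority game* $[q;\mathbf w]$ if there are nonnegative weights and a quota $q>0$ such that $S$ wins exactly when $w(S)=\sum_{j\in S}w_j\ge q$. We denote the two classes by $\mathcal{SI}$ and $\mathcal{SIW}$, and let $\mathcal G$ be either of them. Properness is not assumed. In the *unanimity game* $u_S$, the winning coalitions are the supersets of $S$.

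A *swing* of $i$ is a losing coalition $S\subseteq N-i$ such that $S+i$ wins. A player without swings is *null*. Two players are *symmetric* if exchanging them preserves $W(v)$. A *veto player* belongs to every winning coalition. We call a player *ordinary* if it is not a veto player and does not win alone.

A *power index* on $\mathcal G$ assigns a vector $f(v)\in\mathbb R^N$ to each $(N,v)\in\mathcal G$. The *Shapley-Shubik index* (Shapley and Shubik, 1954) is
$$\mathrm{SS}_i(v)=\sum_{S\text{ swing of }i}\frac{s!\,(n-s-1)!}{n!}.$$
We use the following properties.

- **EFF** (efficiency): $\sum_{i\in N}f_i(v)=1$.
- **SYM** (symmetry): symmetric players have equal power.
- **NP** (null player): null players have power $0$.
- **NPO** (null player out; Derks and Haller, 1999): deleting a null player does not change the power of the others.
- **TRA** (transfer): $f(v\vee v')+f(v\wedge v')=f(v)+f(v')$, where $\vee$ and $\wedge$ take the union and the intersection of the winning families.

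EFF and NPO together imply NP. On the simple games with a fixed player set, EFF, SYM, NP, and TRA characterize $\mathrm{SS}$ (Dubey, 1975).

Let $M$ be the set of minimal winning coalitions, and let $M_i$ be the set of those containing $i$. The Public Good index $\mathrm{PG}$ divides one unit in proportion to $|M_i|$. The Holler-Colomer-Martínez index $\mathrm{HCM}$ divides it in proportion to $|M_i|w_i$. The Colomer-Martínez index is $\mathrm{CM}_i=|M|^{-1}\sum_{S\in M_i}w_i/w(S)$.

## 3 Reforms of weighted majority games

**Definition 3.1.** Let $v,v'$ be games on the same player set with $W(v)\subsetneq W(v')$. The *reform* from $v$ to $v'$ is the family $W(v')\setminus W(v)$.

The same reform can take place in different games, and an index may give opposite verdicts on it.

**Example 3.1.** Armijos-Toro et al. (2024) represent the National Assembly of Ecuador of May 2021 by $[70;49,27,18,18,12,13]$. Lowering the quota to $67$ is the reform $\{\{1,3\},\{1,4\}\}$. Lowering the quota of $[15;10,1,4,4,1,1]$ to $14$ is the same reform. The power of player 1 is as follows.

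| Game | PG | CM | HCM |
|---|---|---|---|
| $[70;49,27,18,18,12,13]$ | 0.1944 | 0.3954 | 0.4064 |
| $[67;49,27,18,18,12,13]$ | 0.1600 | 0.3462 | 0.3409 |
| $[15;10,1,4,4,1,1]$ | 0.3333 | 0.6508 | 0.6481 |
| $[14;10,1,4,4,1,1]$ | 0.5000 | 0.7143 | 0.7143 |

According to all three indices, the reform harms player 1 in the first parliament and helps it in the second.

The next property excludes such disagreements. The function $\operatorname{sgn}$ takes the values $-1,0,1$.

- **OTRA** (ordinal transfer): if $v,v',u,u'\in\mathcal G$ have the same player set and the reform from $v$ to $v'$ equals the reform from $u$ to $u'$, then for every player $i$,
$$\operatorname{sgn}\bigl(f_i(v')-f_i(v)\bigr)=\operatorname{sgn}\bigl(f_i(u')-f_i(u)\bigr).$$

On $\mathcal{SI}$, removing the two signs gives a property equivalent to TRA (Dubey et al., 2005). On $\mathcal{SIW}$, OTRA applies only when all four games are weighted.

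## 4 Measuring sets of swings

In this section and in Lemmas 5.1 and 5.2, $f$ is an index on $\mathcal G$ satisfying EFF, SYM, NPO, and OTRA. Fix any player $i$. From now on, $N$ denotes a nonempty set of *other* players, so that games are played on $N+i$.

### 4.1 Rankings

A *ranking* of $N$ is a linear order on its subsets that extends inclusion. It is *weighted* if it is the increasing order of the sums $w(S)$ for some positive weights with distinct subset sums. When $\mathcal G=\mathcal{SIW}$, all rankings are understood to be weighted.

Given a ranking, place the subsets of $N$ from left to right in $[0,1)$, giving $S$ an interval of length
$$\lambda_s=\frac1{(n+1)\binom ns}.$$
The endpoints are called *cuts*. We identify an interval between two cuts with the family of coalitions in it.

For cuts $x\le y$ with $x<1$ and $y>0$, define a game $v_{x,y}$ as follows. A coalition $S\subseteq N$ wins if it lies to the right of $y$, and $S+i$ wins if $S$ lies to the right of $x$. If the ranking is weighted, so is this game: place $q$ at the cut $y$ and $q-w_i$ at the cut $x$. The swings of $i$ form $[x,y)$, so
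$$\mathrm{SS}_i(v_{x,y})=y-x.$$
Player $i$ is ordinary exactly when $x>0$ and $y<1$. Put $F(x,y)=f_i(v_{x,y})$.

Every game in $\mathcal G$ has this form. For a weighted game, perturb a representation so that the weights are positive and have distinct sums. For a simple game, list first the sets $S$ with $S+i$ losing, then the swings, and then the winning sets, each group in order of size.

To *refine* a ranking by a new player $j$, replace each $S$ with the consecutive pair $S,S+j$. A weighted ranking stays weighted, since $j$ can be given a very small weight. Refinement subdivides each interval, and by NPO it preserves the existing values of $F$. The cuts obtained from an infinite sequence of refinements are dense in $[0,1]$.

We will use three kinds of weighted rankings.

1. Weights close to $1$ give a *size ranking*, in which the layers $L_s=\{S\subseteq N:|S|=s\}$ are consecutive intervals.
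2. If $T\not\subseteq S$, a large weight on a member of $T\setminus S$ puts $S$ before $T$.
3. If neither of $S,T$ contains the other, $T$ can be made to follow $S$ immediately. Indeed, for generic positive weights with $w(S)=w(T)$, no third set has that weight, and a small perturbation gives the ranking.

Let $A=[x,x')$ and $B=[y,y')$, with $x<x'\le y<y'$. Define
$$\sigma(A,B)=\operatorname{sgn}\bigl(F(x,y)-F(x',y')\bigr).$$
Thus $\sigma(A,B)>0$ means that $i$ loses by giving up the swings $A$ in return for the swings $B$. The reform from $v_{x',y'}$ to $v_{x,y}$ is $\{S+i:S\in A\}\cup B$. By OTRA, $\sigma(A,B)$ depends only on the two families, and it gives the sign of this reform wherever it occurs in $\mathcal G$.

**Lemma 4.1.**

(a) *For each player set $N+i$, there are numbers $0<\mu_s\le 1/(n+1)$ such that $f_i(v)=\mu_s$ whenever $i$ has exactly one swing in $v$ and that swing has size $s$.*

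(b) *$F(x,y)$ is strictly decreasing in $x$ and strictly increasing in $y$.*

(c) *$\sigma(\{S\},\{T\})=0$ for distinct sets of equal size, and $\sigma(L_s,L_{s+1})=0$.*

(d) *Let $A$ precede $B$. Let $A_1,\dots,A_r\subseteq A$ and $B_1,\dots,B_r\subseteq B$ be disjoint intervals, listed from left to right.*

- *If the $B_k$ partition $B$ and every $\sigma(A_k,B_k)\ge0$, then $\sigma(A,B)\ge0$, strictly if the $A_k$ do not exhaust $A$.*
- *If the $A_k$ partition $A$ and every $\sigma(A_k,B_k)\le0$, then $\sigma(A,B)\le0$, strictly if the $B_k$ do not exhaust $B$.*

**Proof.** Let $S$ be the only swing of a player $j$ in a game $v$ on $N+i$. We first show that $f_j(v)$ is a number $\mu(j,S)$ independent of $v$. If $S$ is empty or contains all the other players, there is only one such game.

Otherwise, let $X$ win in $v^+$ exactly when $X+j$ wins in $v$, and let the winning coalitions of $g$ be the proper supersets of $S$. Both games belong to $\mathcal G$, and
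$$W(v)=W(v^+)\setminus\{S\},\qquad W(g)=W(u_S)\setminus\{S\}.$$
Either $v=g$, or the reform from $g$ to $v$ equals the reform from $u_S$ to $v^+$. Player $j$ is null in the last two games, so $f_j(v)=f_j(g)$.

Applying SYM to $g$ gives $\mu(j,S)=\mu(k,S)$ for $j,k\notin S$. Applying it to the weighted game whose losing coalitions are the proper subsets of $X$ gives $\mu(j,X-j)=\mu(k,X-k)$ for $j,k\in X$. Regard $(j,S)$ as the edge joining $S$ to $S+j$. The graph between the subsets of $N+i$ of sizes $s$ and $s+1$ is connected, and we have shown that adjacent edges have the same value. Hence $\mu(j,S)=\mu_s$.

Moving the left cut leftwards across a set $S$ is the reform $\{S+i\}$. The same reform leads from a game in which $i$ is null to one in which $S$ is its only swing. It therefore changes $F$ with the sign of $\mu_s$. In the same way, moving the right cut rightwards across $S$ changes $F$ with the sign of $\mu_s$.

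In a size ranking, the game with swing set $L_s$ is $[s+1;1,\dots,1]$, where $i$ has power $1/(n+1)$. This gives $\mu_0=\mu_n=1/(n+1)$. For $0<s<n$, that game is reached from one in which $i$ is null by steps that all have the sign of $\mu_s$, so $\mu_s>0$. This proves (b), and then $\mu_s\le1/(n+1)$, which completes (a). It also proves the second statement in (c).

For the first statement in (c), choose a ranking in which $T$ immediately follows $S$ and apply (a).

For (d), move the left cut across $A$ and the right cut across $B$, crossing $A_k$ and $B_k$ simultaneously. In the first case these steps do not increase $F$, and crossing any remaining part of $A$ decreases it. The second case is symmetric. ∎

### 4.2 A common standard of comparison

For the rest of this section, let $n\ge32$ be even, and fix a sequence $j_1,j_2,\dots$ of new players. Refining by the first $m$ of them replaces each $S\subseteq N$ with the sets $S\cup X$, where $X\subseteq\{j_1,\dots,j_m\}$. These appear in increasing order of the label
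$$\ell(X)=\sum_{j_r\in X}2^{-r}.$$
A *segment* is a nonempty interval $I=[a,a')\subseteq[0,1)$ with dyadic rational endpoints. For $m$ large enough, put
$$S\times I=\{S\cup X:\ell(X)\in I\}.$$
This is an interval of the refined ranking. The labels only name it and do not give its length. A *cell of depth $m$* is a segment $[\ell(X),\ell(X)+2^{-m})$. At depth $m$, it corresponds to the single coalition $S\cup X$.

By Lemma 4.1(c) and (d),
$$\sigma(S\times I,T\times I)=0\qquad\text{if }|S|=|T|\text{ and }S\ne T.\tag{1}$$

Call a pair $(S,T)$ of subsets of $N$ *regular* if $S\ne\emptyset$, $T\ne N$, $T\not\subseteq S$, and $T\ne N\setminus S$. Its four *parts* are
$$P=S\cap T,\qquad Q=S\setminus T,\qquad D=T\setminus S,\qquad E=N\setminus(S\cup T).$$
Regularity says that $P\cup Q$, $Q\cup E$, $D$, and $P\cup E$ are nonempty.

Let $Z$ be a part with at least eight members, which exists because $n\ge32$. *Companions* of $(S,T)$ are four-player sets $S',T'$ with exactly one common member in $Z$, such that $S^\circ=S'\setminus Z$ and $T^\circ=T'\setminus Z$ are as in Table 1. There $d\in D$, $e\in E$, and $r\in Q\cup E$ are arbitrary. Since $|Z|\ge8$, either companion may be chosen first, with any members of $Z$.

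| $Z$ | Case | $S^\circ$ | $T^\circ$ | Weights, with $\zeta=w(Z)$ |
|---|---|---|---|---|
| $E$ | $Q\ne\emptyset$ | $\emptyset$ | $\emptyset$ | $w(Q)<w(D)$, $\zeta$ large |
| $E$ | $Q=\emptyset$ | $\{d\}$ | $\emptyset$ | $w_d<w(P)$, $\zeta$ large |
| $D$ | $P\ne\emptyset$ | $\emptyset$ | $\{r\}$ | $w(P)<w_r$, $\zeta$ large |
| $D$ | $P=\emptyset$ | $\{e\}$ | $\{e\}$ | $w_e<w(Q)$, $\zeta$ large |
| $P$ | $E\ne\emptyset$ | $\{d\}$ | $\{e\}$ | $w(Q)<w_d$, $w(D)<w_e$, $\zeta$ large |
| $P$ | $E=\emptyset$ | $\{d\}$ | $\{d,r\}$ | $w(Q)<w_d$, $w(D)<w_d+w_r$, $\zeta$ large |
| $Q$ | $E\ne\emptyset$ | $\{e\}$ | $\{e\}$ | $w(P)<1$, $w_e=2$, $\zeta=3$, $w(D)=4$ |
| $Q$ | $E=\emptyset$ | $\{d\}$ | $\{d\}$ | $w(P)=2$, $\zeta=3$, $w_d=4$, $w(D)<5$ |

*Table 1. Companions of a regular pair. The last column is used in the next proof.*

**Lemma 4.2.** *Let $S',T'$ be companions of a regular pair $(S,T)$. The vectors $\mathbf a=1_{S'}-1_S$ and $\mathbf b=1_{T'}-1_T$ are linearly independent. There are positive weights on $N$ with*
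$$w(S)=w(S')<w(T)=w(T')$$
*such that no other subset of $N$ has either of these two weights.*

**Proof.** Choose positive weights outside $Z$ and a total $\zeta$ for $Z$ as in Table 1. This determines $w(S)$ and $w(T)$. In each row,
$$w(S)<w(T),\qquad 0<w(S)-w(S^\circ)<\zeta,\qquad 0<w(T)-w(T^\circ)<\zeta.$$
All four patterns of membership in $S'$ and $T'$ occur in $Z$. We can therefore distribute $\zeta$ positively over $Z$ so that $w(S'\cap Z)$ and $w(T'\cap Z)$ take any prescribed values in $(0,\zeta)$. This gives the two equalities. The four patterns also show that $\mathbf a$ and $\mathbf b$ are independent.

Now take a generic nearby weight vector orthogonal to $\mathbf a$ and $\mathbf b$. A set $X$ has the same weight as $S$ only if $1_X=1_S+\alpha\mathbf a+\beta\mathbf b$ for some $\alpha,\beta$. On $Z$, the coordinates of this vector take the values $c$, $c+\alpha$, $c+\beta$, and $c+\alpha+\beta$ for some $c$. Hence $(\alpha,\beta)$ is $(0,0)$, $(\pm1,0)$, or $(0,\pm1)$. The same argument applies to $T$.

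The vectors $1_S-\mathbf a$ and $1_T-\mathbf b$ are not zero-one vectors, because $S'\ne S$ and $T'\ne T$. The other four candidates are excluded by the following facts, which hold in every row of Table 1.

- $T'$ meets $Q$ or does not contain $D$. This excludes $1_S+\mathbf b$.
- $S'$ meets $D$ or does not contain $Q$. This excludes $1_T+\mathbf a$.
- Each of $T'$ and $S'$ meets $E$ or does not contain $P$. This excludes $1_S-\mathbf b$ and $1_T-\mathbf a$.

In each case the candidate has a coordinate equal to $2$ or $-1$. ∎

**Lemma 4.3.** *For $1\le s\le n-1$ and segments $I,U$, there is a sign $c_s(I,U)$ such that*
$$\sigma(S\times I,R\times U)=c_s(I,U),\qquad \sigma(R\times U,S\times I)=-c_s(I,U)$$
*whenever $|S|=s$, $|R|=4$, and the pair concerned is regular. Moreover, for every regular pair $(S,T)$,*
$$\begin{aligned}c_s(I,U)\ge0\ge c_t(J,U)&\ \Longrightarrow\ \sigma(S\times I,T\times J)\ge0,\\ c_s(I,U)\le0\le c_t(J,U)&\ \Longrightarrow\ \sigma(S\times I,T\times J)\le0.\end{aligned}\tag{2}$$

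**Proof.** *Step 1: comparison within one game.* Take a regular pair $(S,T)$, companions $S',T'$, and the weights of Lemma 4.2. Put $q=w(T)$ and $w_i=w(T)-w(S)>0$. The only coalitions in $N+i$ of weight $q$ are $S+i$, $S'+i$, $T$, and $T'$.

Give $j_r$ the weight $\eta2^{-r}$ for $r\le m$, with $\eta>0$ small. Since $\mathbf a$ and $\mathbf b$ are independent, we can change the other weights and the quota by $O(\eta)$ so that these four coalitions fall short of the quota by $\eta\theta_1,\dots,\eta\theta_4$, for any prescribed $\theta_k\in[0,1]$. The $k$-th coalition together with $X$ then wins exactly when $\ell(X)\ge\theta_k$. For small $\eta$, the status of every other coalition is independent of the $\theta_k$.

Given segments $I,J,U$, set $\theta_1,\theta_2$ at the left endpoints of $I,U$, and set $\theta_3,\theta_4$ at the right endpoints of $J,U$. Let $\phi_k$ be the power of $i$ after moving only $\theta_k$ to the other endpoint of its segment. By OTRA,
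$$\sigma(S'\times U,T'\times U)=\operatorname{sgn}(\phi_4-\phi_2).$$
Hence (1) gives $\phi_2=\phi_4$. Denote this value by $\gamma$. By OTRA again,
$$\begin{aligned}\sigma(S\times I,T\times J)&=\operatorname{sgn}(\phi_3-\phi_1),\\ \sigma(S\times I,T'\times U)&=\operatorname{sgn}(\gamma-\phi_1),\\ \sigma(S'\times U,T\times J)&=\operatorname{sgn}(\phi_3-\gamma).\end{aligned}\tag{3}$$
The pairs $(S,T')$ and $(S',T)$ are regular. In each, the second set is heavier than the first, and exactly one of the two sets splits $Z$.

*Step 2: the four-player set does not matter.* Suppose that $|S|=4$ and $I=U$. Then (1) and (3) give $\phi_1=\gamma$. So replacing $S$ with $S'$ preserves $\sigma(S\times U,T\times J)$. Fix $T$.

- If $t\le n/2$, use $Z=E$. After at most one replacement we have $Q\ne\emptyset$, and then $S'$ may be any four-player subset of $N\setminus(S\cup T)$.
- If $t>n/2$, use $Z=D$. After at most one replacement we have $P\ne\emptyset$, and then $S'$ may be any four-player subset of $T\setminus S$.

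As $n\ge32$, any two initial sets lead to a common one. Thus $\sigma(R\times U,T\times J)$ is independent of the four-player set $R$, provided that $(R,T)$ is regular.

Similarly, if $|T|=4$ and $J=U$, replacing $T$ with $T'$ preserves $\sigma(S\times I,T\times U)$. Fix $S$.

- If $s\le n/2$, use $Z=E$. Then $T'$ may be any four-player subset of $N\setminus(S\cup T)$.
- If $s>n/2$, use $Z=Q$ and fix $e_0\in N\setminus S$. The choice $T^\circ=\{e_0\}$ is allowed unless $e_0\in T$ and $E\ne\emptyset$. In that case, one replacement removes $e_0$. Thereafter, $T'$ may consist of $e_0$ and any three members of $S\setminus T$.

Again any two initial sets lead to a common one. Thus $\sigma(S\times I,R\times U)$ is independent of $R$, provided that $(S,R)$ is regular.

*Step 3: only the size of the other set matters.* Let $S,T$ be distinct, noncomplementary sets of size $s$, and take $J=I$. By (1), $\phi_1=\phi_3$, so the last two signs in (3) are opposite. Any two sets of size $s$ have a third that is distinct from and noncomplementary to both. Together with Step 2, this shows that $c_s$ is well defined. The implications (2) now follow from (3). ∎

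### 4.3 Counting copies of a unit

**Lemma 4.4.** *For every segment $U$ and all sufficiently large $m$, we have $c_s(J,U)\le0$ for every $s$ and every cell $J$ of depth $m$.*

**Proof.** By Lemma 4.1(d), we may shrink $U$ to a cell, say of depth $m_0$. Put $N'=N\cup\{j_1,\dots,j_{m_0}\}$. Let $\delta>0$ be the least of the numbers in Lemma 4.1(a) for the player set $N'+i$.

Choose $S$ of size $s$ and a four-player set $R\ne N\setminus S$ such that neither contains the other. Both $(S,R)$ and $(R,S)$ are regular. Let $J_0$ be the cell of depth $m_0$ containing $J$. At depth $m_0$, the families $R\times U$ and $S\times J_0$ are single coalitions $\hat R,\hat S\subseteq N'$, and neither contains the other. At depth $m$, the family $S\times J$ is a single coalition $\hat S\cup K_1$. Put $K_0=\{j_{m_0+1},\dots,j_m\}\setminus K_1$. If $m>m_0+2/\delta$, one of $K_0,K_1$ has more than $1/\delta$ members.

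Suppose that $K_0$ does. Choose a ranking of $N'$ in which $\hat S$ immediately follows $\hat R$, and refine it first by $K_0$ and then by $K_1$. The sets $\hat S\cup X$, with $X\subseteq K_1$, form an interval $B$ that immediately follows $R\times U$ and ends with $S\times J$.

Consider the two games defining $\sigma(R\times U,S\times J)$. In the first, the swings of $i$ include $R\times U$, so its power is at least $\delta$. In the second, its swings are exactly $B$. After deleting the null players $K_1$, player $i$ has a single swing, so its power is at most $1/(|K_0|+1)<\delta$. Hence $c_s(J,U)<0$.

If $K_1$ is the large set, put $\hat S$ immediately before $\hat R$, and refine first by $K_1$ and then by $K_0$. The sets $\hat S\cup K_1\cup X$, with $X\subseteq K_0$, form an interval that begins with $S\times J$ and immediately precedes $R\times U$. The same two bounds give $\sigma(S\times J,R\times U)<0$. ∎

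Given $U$ and $s$, call a segment $I$ *light* if $c_s(I,U)\le0$ and *heavy* if $c_s(I,U)\ge0$. We use the same words for the intervals $S\times I$ with $|S|=s$.

**Lemma 4.5.** *Put $C=n2^n+1$. For arbitrarily large numbers $\kappa$, there is a segment $U$ such that, for every $1\le s\le n-1$, the interval $[0,1)$ can be partitioned into at most $\kappa\lambda_s+C$ light segments and contains at least $\kappa\lambda_s-C$ disjoint heavy segments.*

**Proof.** For dyadic $x\in(0,1]$, let $h_s(x)$ be the least size of a partition of $[0,1)$ into segments that are light for $[0,x)$. It is finite by Lemma 4.4 and nonincreasing in $x$ by Lemma 4.1(d).

Fix a large integer $k$. On $[2^{-k-1},2^{-k})$, the vector $(h_s(x))_s$ takes finitely many values. We can therefore choose dyadic $x<x'$ in this range with $h_s(x)=h_s(x')=h_s$ for all $s$. Put $U=[0,x)$.

We claim that there are at least $h_s-1$ disjoint heavy segments. By Lemma 4.4, choose a depth at which every cell is light for $[x,x')$. Starting at $0$, repeatedly cut off the shortest run of cells that is heavy for $U$. Without its last cell, each run is empty or light for $[0,x)$. By Lemma 4.1(d), the whole run is light for $[0,x')$. So is the final remainder, if there is one. Thus $h_s(x')$ is at most the number of runs plus one, which proves the claim.

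For $1\le s\le n-2$, every pair in $L_s\times L_{s+1}$ is regular, because $n$ is even. Since $\sigma(L_s,L_{s+1})=0$, statement (2) and Lemma 4.1(d) give
$$\binom ns(h_s-1)\le\binom n{s+1}h_{s+1},\qquad \binom n{s+1}(h_{s+1}-1)\le\binom ns h_s.$$
Consecutive numbers $\binom ns h_s$ therefore differ by at most $2^n$. With $\kappa=(n+1)\binom n3h_3$, we obtain $|h_s-\kappa\lambda_s|\le n2^n$ for all $s$.

It remains to show that $\kappa$ is large. There are $k$ cells $I$ of depth $k$ whose set $X$ has exactly one member. For $|S|=3$ and $|R|=4$, both $S\times I$ and $R\times[0,2^{-k})$ are single coalitions of size four. By Lemma 4.1(c), $c_3(I,[0,2^{-k}))=0$. Since $x<2^{-k}$, Lemma 4.1(d) shows that, for $s=3$, no segment that is light for $U$ contains one of these cells. Each of them therefore has a partition point in its interior, and $h_3>k$. ∎

## 5 Characterization of the Shapley-Shubik power index

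We first show that a player who exchanges swings gains when the interval received is the longer one.

**Lemma 5.1.** *In any ranking, let $A=[x,x')$ and $B=[y,y')$ have different lengths, where $0<x<x'\le y<y'<1$. Then*
$$\sigma(A,B)=\operatorname{sgn}\bigl((x'-x)-(y'-y)\bigr).$$

**Proof.** Suppose that $A$ is longer than $B$ by $\varepsilon>0$. Let $N_0$ be the player set of the ranking. Refine it to a set $N$ of even size $n\ge32$ with $2^{|N_0|}/(n+1)<\varepsilon$. Neither $A$ nor $B$ contains $\emptyset$ or $N$. Hence a pair $(S,T)$ with $S\in A$ and $T\in B$ is regular unless $T=N\setminus S$.

Apply Lemma 4.5 with $\kappa$ large. Partition each $T\in B$ into at most $\kappa\lambda_t+C$ light intervals. In each $S\in A$, select $\lceil\kappa\lambda_s-C\rceil$ disjoint heavy intervals. This number is at most $\kappa/(n+1)$.

Go through the light intervals from left to right, matching each with the next unused heavy interval. If the next match would involve complementary sets $S,T$, first discard all the unused intervals of $S$.

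Among sets with the same intersection with $N_0$, complementation reverses the order. Since $S$ and $T$ only move rightwards, a discard occurs at most once for each value of $S\cap N_0$. Even after allowing for all discards, the heavy intervals outnumber the light ones by at least
$$\kappa\left(\varepsilon-\frac{2^{|N_0|}}{n+1}\right)-2^nC,$$
which is positive for large $\kappa$. The matching therefore covers $B$ without exhausting $A$. By (2) and Lemma 4.1(d), $\sigma(A,B)>0$.

If $B$ is longer, use light intervals in $A$ and heavy intervals in $B$. ∎

Next, we pass from one ranking to another. For an integer $1\le b\le n-1$, let $g_{N,b}$ be the game with quota $b+1$ in which $i$ has weight $b$ and each member of $N$ has weight $1$. Player $i$ is ordinary and its swings are $L_1\cup\dots\cup L_b$. Thus $\mathrm{SS}_i(g_{N,b})=b/(n+1)$.

**Lemma 5.2.** *Let $v\in\mathcal G$ be a game on $N+i$, with $n\ge11$, in which $i$ is ordinary and $\mathrm{SS}_i(v)<2/3$. If $\mathrm{SS}_i(v)\ne b/(n+1)$, then $f_i(v)-f_i(g_{N,b})$ has the sign of $\mathrm{SS}_i(v)-b/(n+1)$.*

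**Proof.** *One ranking.* Consider two games from one ranking and its refinements, with $i$ ordinary in both and with swing intervals of different lengths. We claim that the longer interval gives more power. If the shorter one is empty, use Lemma 4.1(b).

Otherwise, since cuts are dense, we can join the two intervals by a finite chain of intervals with endpoints in $(0,1)$ and strictly monotone lengths, each overlapping the next. Consecutive intervals are compared by Lemma 4.1(b) if they are nested, and by Lemma 5.1 otherwise. This proves the claim.

*A chain of rankings.* The game $g_{N,b}$ arises from every size ranking. We join a ranking for $v$ to a size ranking by finitely many steps, each of which interchanges disjoint pairs of adjacent coalitions of total length at most $1/6$.

If $\mathcal G=\mathcal{SI}$, repeatedly interchange one adjacent pair that is in the wrong order. Neither member of such a pair contains the other, and their total length is at most $2/(n+1)\le1/6$.

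If $\mathcal G=\mathcal{SIW}$, let $\mathbf w$ induce the ranking for $v$. For small $\eta>0$, the weights $1+\eta w_j$ induce a size ranking and order the individual players in the same way. Join the two vectors by a generic polygonal path inside the open cone of positive weights with this order of players.

The path crosses one hyperplane $w(X)=w(Y)$ at a time, where $X,Y$ are disjoint and nonempty. Because the order of players is fixed, $|X|+|Y|\ge3$. A crossing interchanges exactly the adjacent pairs $X\cup R,Y\cup R$, with $R\subseteq N\setminus(X\cup Y)$. Their total length is
$$\frac{2\,|X|!\,|Y|!}{(|X|+|Y|+1)!}\le\frac16.$$

*Common games.* Refine all these rankings by the same sequence of new players. Consider two consecutive rankings and a number $0<t<2/3$. The points $x\in(0,1-t)$ for which both $x$ and $x+t$ avoid the closures of the interchanged intervals form an open set of measure at least $1-t-1/3>0$. Cuts close to such $x$ and $x+t$ define the same game in both rankings. Player $i$ is ordinary in this game, and its Shapley-Shubik power is as close to $t$ as we wish.

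Choose one common game at each step, so that the values of $\mathrm{SS}_i$ are strictly monotone from $v$ to $g_{N,b}$. This is possible because the smaller endpoint value is below $2/3$. The claim for one ranking now applies to each consecutive pair of games. ∎

**Theorem 5.1.** *Let $\mathcal G$ be the class of all weighted majority games or the class of all simple games, with finite player sets drawn from an infinite universe. A power index on $\mathcal G$ satisfies EFF, SYM, NPO, and OTRA if and only if it is the Shapley-Shubik index.*

**Proof.** *Existence.* It is well known that $\mathrm{SS}$ satisfies EFF, SYM, and NPO. By the linearity of the Shapley value, $\mathrm{SS}(v')-\mathrm{SS}(v)$ depends only on the reform. This gives OTRA.

*Uniqueness.* Let $f$ satisfy the four properties. The preceding lemmas apply to every player. We first show that
$$f_i(g_{N,b})\longrightarrow t\qquad\text{if }n\to\infty\text{ and }\frac b{n+1}\to t\in(0,1).\tag{4}$$
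For large $n$ we have $b\ge2$. Each $j\in N$ is then ordinary in $g_{N,b}$ and has Shapley-Shubik power
$$\tau=\frac1n\left(1-\frac b{n+1}\right)<\frac1{n+1}.$$
Let $r\ge n+1$ be the largest integer with $\tau<1/r$. Add null players until there are $r$ players in all, and apply Lemma 5.2 to $j$ and the game $[2;1,\dots,1]$. Repeat with $r+2$ players. By EFF and SYM,
$$\frac1{r+2}<f_j(g_{N,b})<\frac1r.$$
Hence $f_j(g_{N,b})/\tau\to1$ uniformly in $j$, and EFF gives (4).

Now let $i$ be ordinary in a game $v$, with $t=\mathrm{SS}_i(v)<2/3$. If $t=0$, then $i$ is null and $f_i(v)=0$. Otherwise, add null players to $v$ and compare it with games $g_{N,b}$ for which $b/(n+1)$ tends to $t-\varepsilon$ or to $t+\varepsilon$. Lemma 5.2 and (4) give $|f_i(v)-t|\le\varepsilon$ for every small $\varepsilon>0$. Thus $f_i(v)=\mathrm{SS}_i(v)$.

The remaining players are veto players, players who win alone, and players with Shapley-Shubik power at least $2/3$. A player of either of the first two kinds can replace any other player in a winning coalition that does not contain it. Its Shapley-Shubik power is therefore maximal. So if some player has Shapley-Shubik power at least $2/3$, it is the only remaining player.

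Otherwise, the remaining players are all veto players or all win alone, since a veto player cannot coexist with a different player who wins alone. In every case they are mutually symmetric. Both $f$ and $\mathrm{SS}$ satisfy EFF and SYM and agree on all the other players, so $f(v)=\mathrm{SS}(v)$. ∎

The four properties are logically independent on both classes. Each index below violates only the property named.

- **EFF:** $2\cdot\mathrm{SS}$.
- **SYM:** fix a linear order of the universe, and give all the power to the player who is pivotal in that order.
- **NPO:** use $\mathrm{SS}$, but in three-player games replace $(\frac23,\frac16,\frac16)$ and its permutations with the corresponding permutations of $(\frac35,\frac15,\frac15)$. The values of $\mathrm{SS}$ for three players are $0,\frac16,\frac13,\frac12,\frac23,1$, and the replacement preserves their order. Hence OTRA holds.
- **OTRA:** the Public Good index, by Example 3.1.

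The third index also satisfies NP. Consequently, NPO cannot be replaced with NP in Theorem 5.1.

## 6 Power indices that depend on the weights

A *weight-dependent index* assigns a vector $f(q;\mathbf w)$ to every representation of a weighted majority game. It may treat two representations of one game differently, as $\mathrm{CM}$ and $\mathrm{HCM}$ do.

EFF keeps its meaning. In NPO, the null player is deleted along with its weight, and the quota is kept. OTRA is required for all representations of the four games. Reforms are nonempty by definition, so OTRA does not directly compare two representations of the same game. We weaken symmetry as follows.

- **EQW** (equal weights): if $w_i=w_j$, then $f_i(q;\mathbf w)=f_j(q;\mathbf w)$.

Both $\mathrm{CM}$ and $\mathrm{HCM}$ satisfy EFF, EQW, and NPO.

**Theorem 6.1.** *A weight-dependent index on the class of all weighted majority games, with finite player sets drawn from an infinite universe, satisfies EFF, EQW, NPO, and OTRA if and only if it is the Shapley-Shubik index.*

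**Proof.** *Existence.* This follows from Theorem 5.1, since players of equal weight are symmetric.

*Uniqueness.* For each weighted game without null players, choose a representation in which symmetric players have equal weights. One is obtained by averaging any representation over the permutations that preserve the game. For a game with null players, use the representation chosen for the non-null players and give the others weight zero.

Evaluating $f$ at the chosen representations defines an index on $\mathcal{SIW}$ that satisfies EFF, SYM, NPO, and OTRA. By Theorem 5.1, this index is $\mathrm{SS}$.

Let $[q;\mathbf w]$ be any representation of a game $v$, and let $i$ be non-null. By NPO, we may add players of weight zero as needed. Write $v=v_{x,y}$, and take a cut $x'\in(x,y)$ of a refinement.

Consider the reform from $v_{x',y}$ to $v$, with $v_{x',y}$ in its chosen representation. It increases the power of $i$ when $v$ is also in its chosen representation. By OTRA, it does so when $v$ is represented by $[q;\mathbf w]$. Hence
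$$f_i(q;\mathbf w)>y-x'.$$
Letting $x'$ decrease to $x$ gives $f_i(q;\mathbf w)\ge\mathrm{SS}_i(v)$. Null players receive zero, so EFF forces equality for every player. ∎

The failure of OTRA in Example 3.1 therefore cannot be avoided by using the weights in another way. Under EFF, EQW, and NPO, every index other than $\mathrm{SS}$ gives different verdicts (gain, loss, or no change) on some reform in two weighted parliaments.

## 7 Conclusions and future work

When the player set may vary, the numerical content of the transfer property follows from its signs and three standard properties. This remains true when only weighted majority games are considered. Table 2 compares the results with the classical one.

| | Dubey (1975) | Theorem 5.1 | Theorem 6.1 |
|---|---|---|---|
| Domain | simple games | weighted or simple games | quotas and weights |
| Player set | fixed | variable | variable |
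| Total power | EFF | EFF | EFF |
| Equal treatment | SYM | SYM | EQW |
| Null players | NP | NPO | NPO |
| Reforms | TRA | OTRA | OTRA |

*Table 2. Characterizations of the Shapley-Shubik index.*

Three questions remain open. The proof uses improper games, so it does not settle the class of proper weighted games. It uses arbitrarily many players, and we do not know whether a sufficiently large fixed player set would do. Finally, it would be interesting to describe the indices satisfying OTRA without efficiency, and their relation to the semivalues of Einy (1987).
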